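# Almost Dominance: Simpson's Paradox and Generalized Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A criterion for ranking crossing Lorenz curves may report that inequality has fallen in every subgroup, with subgroup sizes and means unchanged, although the whole population has become more unequal in the exact Lorenz order. We determine the criteria for which this never happens. For finitely supported positive incomes, a scale-invariant criterion avoids such reversals if and only if all its rankings agree with a single generalized entropy ordering or with one of two lexicographic limits. The criterion need not be complete, transitive or continuous. This extends the classical characterization of Shorrocks from indices to arbitrary rankings. Among criteria that satisfy the independence axiom for Lorenz curves, only those that give a veto to the poorest or to the richest survive. Almost Lorenz dominance fails with two subgroups, at every degree and every positive tolerance. For criteria that are stable under small Wasserstein perturbations, we characterize the absence of reversals for all distributions with finite positive means and any number of attributes. We also give a dominance coefficient that is stable and aggregates correctly, and we extend the finite-support result to welfare comparisons.

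## 1 Introduction

Let $F$ and $G$ be two income distributions with Lorenz curves $L_F$ and $L_G$. If $L_F\ge L_G$, every relative inequality index that respects progressive transfers regards $F$ as no more unequal than $G$ (Atkinson, 1970). When the curves cross, a weaker criterion is needed. Aaberge (2009) integrates the curves upward or downward. Zheng (2018), following Leshno and Levy (2002), tolerates a violation that is a small share of the area between them. Song and Sun (2023) combine the two ideas and develop inference for the resulting coefficients. Baíllo, Cárcamo and Mora-Corral (2024) and Müller and Wiesel (2026) give further results on almost dominance.

A small coefficient is meant to show that a ranking is nearly as trustworthy as Lorenz dominance. We ask whether such rankings can be trusted across subgroups. Suppose that income is redistributed within each region of a country, and that a criterion finds an improvement in every region. It may be unable to rank the two national distributions, and it may even rank them the other way. We ask only that the national distribution should not have become *unambiguously* more unequal, in the sense of exact Lorenz dominance. We call a failure of this requirement a *reversal*. It is an extreme form of Simpson's paradox.

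Our main result, Proposition 2.1, treats every scale-invariant set of comparisons between finitely supported distributions of positive incomes. Either one generalized entropy ordering, or one of its two lexicographic limits, agrees with every comparison in the set, or finitely many of the comparisons combine into a reversal. The groups in a reversal may have different sizes and different means.

The closest economic result is due to Shorrocks (1984), building on Bourguignon (1979) and Shorrocks (1980). It states that a continuous, decomposable relative inequality index is an increasing function of a generalized entropy index. Lasso de la Vega, Urrutia and Volij (2013) give an ordinal characterization of the Theil index. Cowell (1988) shows that the Gini index can move one way in every subgroup and the other way overall. These characterizations concern complete rankings, so they do not apply to dominance criteria, which are incomplete by design. We drop completeness, transitivity and continuity, and we replace decomposability by the absence of reversals.

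The theorem has three consequences for almost dominance.

1. A criterion on finitely supported distributions that satisfies the independence axiom of Aaberge (2001) avoids reversals exactly when it is contained in one of the two lexicographic orderings. This explains why there is an upward and a downward hierarchy, and why neither tolerates a positive violation ratio.
2. For criteria that are stable under small perturbations, the only admissible benchmarks are the Atkinson indices with inequality aversion strictly between zero and one. A separate argument extends this to all distributions with finite positive means and to several attributes.
3. Weighting violations according to such a benchmark gives a coefficient that is stable and aggregates correctly.

Mathematically, the closest work concerns catalytic majorization. For the rescalings of a *single* comparison between finite populations, Proposition 2.1 is the theorem of Turgut (2007) and Klimesh (2007). See Mu, Pomatto, Strack and Tamuz (2021) and Fritz (2023) for related theory. We take from Turgut the idea of passing to a geometric grid and to polynomials with positive coefficients. In our problem, different indices may be contradicted by different comparisons, and these must be assembled into one population. The algebraic step that does this is in the spirit of Handelman (1985) and Einsiedler, Mouat and Tuncel (2003), and we prove it directly from Pólya's theorem. The argument for stable criteria uses a common eigenvector, as in Krein and Rutman (1948).

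Section 2 states the results for inequality comparisons. Section 3 gives explicit reversals, and Section 4 concludes. Appendix A treats welfare comparisons and inverse stochastic dominance, Appendix B treats several attributes, and Appendix C contains the proofs.

**Notation.** Let $\mathcal P$ be the set of distributions on $[0,\infty)$ with finite positive mean. Let $\mathcal D\subset\mathcal P$ consist of those with finite support in $(0,\infty)$. For $F\in\mathcal P$ with mean $\mu_F$ and quantile function $Q_F$, put
$$
\Lambda_F(p)=\int_0^pQ_F(t)\,dt,\qquad L_F=\Lambda_F/\mu_F,\qquad \Psi_F(x)=\int_0^xF(t)\,dt .
$$
We write $a_+=\max\{a,0\}$ and $a_-=(-a)_+$, and we set $0/0=0$. The Wasserstein distance of order one is $W_1$.

## 2 Almost Lorenz Dominance and Aggregation

A *comparison* is an ordered pair $(F,G)$ with a common mean $\mu$. It represents the claim that $F$ is no more unequal than $G$. Distributions with different means are first normalized. Define the gap functions
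$$
\phi=L_G-L_F,\qquad f=\Psi_F-\Psi_G .
$$
Since $\Psi_F$ and $\Lambda_F$ are convex conjugates,
$$
\sup f=\mu\sup\phi,\qquad \inf f=\mu\inf\phi. \tag{2.1}
$$
In particular, $F$ Lorenz dominates $G$ if and only if $f\le0$.

Let $\phi_1^u=\phi_1^d=\phi$, and define recursively $\phi_{m+1}^u(p)=\int_0^p\phi_m^u$ and $\phi_{m+1}^d(p)=\int_p^1\phi_m^d$. The upward and downward coefficients of Song and Sun (2023) are
$$
c_m^w(F,G)=\frac{\int_0^1(\phi_m^w)_+}{\int_0^1|\phi_m^w|},\qquad m\ge1,\quad w\in\{u,d\}.
$$
Almost Lorenz dominance of degree $m$ with tolerance $\varepsilon$ means $c_m^w\le\varepsilon$. Exact dominance of degree $m$ is the case $\varepsilon=0$.

**Definition 2.1.** A *criterion* is a set $R$ of comparisons that is preserved when all incomes in both distributions are multiplied by the same $s>0$.

**Definition 2.2.** A criterion $R$ *admits a reversal* if there are $(F_1,G_1),\dots,(F_k,G_k)\in R$ and population shares $\lambda_j>0$ with sum one such that
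$$
\bar F=\sum_j\lambda_jF_j\quad\text{and}\quad \bar G=\sum_j\lambda_jG_j
$$
satisfy $L_{\bar F}\le L_{\bar G}$ and $\bar F\ne\bar G$.

Equivalently, $\sum_j\lambda_jf_j$ is nonnegative and not identically zero, where $f_j=\Psi_{F_j}-\Psi_{G_j}$. Rescaling a comparison by $s$ replaces $f(x)$ by $sf(x/s)$.

### 2.1 Reversals and Generalized Entropy

For $\alpha\in\mathbb R$, the generalized entropy index is $I_\alpha(F)=\int h_\alpha(x/\mu_F)\,dF(x)$, where
$$
h_\alpha(x)=\frac{x^\alpha-1}{\alpha(\alpha-1)}\quad(\alpha\ne0,1),\qquad h_0(x)=-\log x,\qquad h_1(x)=x\log x .
$$
As $h_\alpha''(x)=x^{\alpha-2}$, two integrations by parts give, for comparisons in $\mathcal D$,
$$
\int_0^\infty f(x)x^{\alpha-2}\,dx=\mu^\alpha\{I_\alpha(F)-I_\alpha(G)\}. \tag{2.2}
$$

**Definition 2.3.** For a comparison in $\mathcal D$ and $\alpha\in\mathbb R$, write $F\succeq_\alpha G$ if $I_\alpha(F)\le I_\alpha(G)$. Write $F\succeq_{-\infty}G$ if $F=G$, or if $G$ has more mass than $F$ at the lowest income where their masses differ. Define $F\succeq_{+\infty}G$ in the same way using the highest such income.

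Thus $\succeq_{-\infty}$ is leximin, which gives a veto to the poorest. The ordering $\succeq_{+\infty}$ never accepts an increase in the top income, and in this sense it gives a veto to the richest rank.

**Proposition 2.1.** *For every criterion $R$ on $\mathcal D$, exactly one of the following holds.*

*(i) There is $\alpha\in[-\infty,\infty]$ such that $F\succeq_\alpha G$ for all $(F,G)\in R$.*

*(ii) $R$ admits a reversal.*

*In case (ii), the population shares can be chosen rational.*

Each $\succeq_\alpha$ is complete and transitive. It is also subgroup consistent: if it holds in every group, it holds in their union. Hence a criterion that merely avoids the worst aggregation failure can always be extended to a complete ordering with no aggregation failure at all.

For indices, Proposition 2.1 has the following form.

**Proposition 2.2.** *Let $I$ be an index on finite populations with positive incomes that is unchanged by permutation, replication and rescaling. Suppose that $I$ is continuous for each population size and is strictly reduced by progressive transfers. Then either $I$ is a strictly increasing function of $I_\alpha$ for some $\alpha\in\mathbb R$, or there is a redistribution within the groups of a finite population that strictly reduces $I$ in every group and strictly worsens the population in the Lorenz order.*

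A subgroup consistent index cannot satisfy the second alternative. Proposition 2.2 therefore recovers the characterization of Shorrocks (1984) for positive incomes.

### 2.2 Upward and Downward Lorenz Dominance

The next definition is one direction of the independence axiom of Aaberge (2001).

**Definition 2.4.** A criterion $R$ on $\mathcal D$ is *rank-based* if, for all $(F,G)\in R$, $H\in\mathcal D$ and $t\in(0,1)$, it contains the comparisons with Lorenz curves $tL_F+(1-t)L_H$ and $tL_G+(1-t)L_H$.

This operation multiplies $\phi$ by $t$. All criteria $c_m^w\le\varepsilon$ are therefore rank-based. So is unanimity among any family of indices that are affine in the Lorenz curve, such as the Gini index and income shares.

**Proposition 2.3.** *A rank-based criterion on $\mathcal D$ admits no reversal if and only if it is contained in $\succeq_{-\infty}$ or in $\succeq_{+\infty}$. In particular, exact upward and downward Lorenz dominance of every degree admit no reversal on $\mathcal D$.*

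The division into upward and downward criteria is thus forced by aggregation. The purpose of almost dominance is to remove the influence of extreme preferences. For a rank-based criterion, that influence is precisely what prevents reversals.

### 2.3 Robust Criteria and Dominance Coefficients

Exact dominance can be destroyed by an arbitrarily small change in a tail, which makes it difficult to establish from data (Davidson and Duclos, 2013). Almost dominance does not have this weakness.

**Definition 2.5.** A criterion on $\mathcal P$ is *robust* if it is open in the set of comparisons, with the distance $W_1$ in each coordinate.

Since $\sup|L_F-L_{F'}|\le2W_1(F,F')/\mu_F$, the criteria $\{F\ne G,\ c_m^w<\varepsilon\}$ are robust. For $\alpha\in(0,1)$, the index $I_\alpha$ is finite on $\mathcal P$. It orders distributions in the same way as the Atkinson index with inequality aversion $1-\alpha$.

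**Proposition 2.4.** *Let $R$ be a nonempty robust criterion on $\mathcal P$.*

*(i) $R$ admits no reversal if and only if there is $\alpha\in(0,1)$ such that $I_\alpha(F)<I_\alpha(G)$ for all $(F,G)\in R$.*

*(ii) If the restriction of $R$ to $\mathcal D$ is rank-based, then $R$ admits a reversal.*

A robust version of Lorenz dominance without reversals must therefore be built around an Atkinson index. Equation (2.2) shows how. For $\alpha\in(0,1)$, define
$$
\kappa_\alpha(F,G)=\frac{\int_0^\infty f(x)_+\,x^{\alpha-2}\,dx}{\int_0^\infty|f(x)|\,x^{\alpha-2}\,dx}.
$$
Both integrals are finite because $|f(x)|\le\min\{x,\mu\}$. This is a weighted violation ratio of the kind studied by Tan (2015). Weighted areas also represent decomposable indices in Zheng (2021). Proposition 2.4 identifies the admissible benchmark weights.

**Proposition 2.5.** *Let $\alpha\in(0,1)$ and $\varepsilon\in[0,1/2]$, and consider comparisons in $\mathcal P$.*

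*(i) $\kappa_\alpha=0$ if and only if $F$ Lorenz dominates $G$. Also, $\kappa_\alpha\le1/2$ if and only if $I_\alpha(F)\le I_\alpha(G)$.*

*(ii) $\kappa_\alpha\le\varepsilon$ if and only if $\int h\,dF\le\int h\,dG$ for every function*
$$
h(x)=-\int_0^\infty\min\{x,z\}\,\omega(z)z^{\alpha-2}\,dz
$$
*with measurable $\omega$ and $\varepsilon\le\omega\le1-\varepsilon$. For these functions, $h''=\omega h_\alpha''$ almost everywhere.*

*(iii) The relation $\kappa_\alpha\le\varepsilon$ is transitive and subgroup consistent, and it admits no reversal.*

*(iv) $\kappa_\alpha$ is $W_1$-continuous wherever $F\ne G$. At such a comparison, the coefficient computed from mean-normalized iid samples converges almost surely to $\kappa_\alpha(F,G)$ as both sample sizes grow.*

## 3 Numerical Examples

Proposition 2.1 may use many groups with very different means. For almost Lorenz dominance, two groups and five income levels are enough. Table 3.1 lists the number of people at each income, for an integer $N\ge1$.

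**Table 3.1: A Reversal with Two Groups**

| Income | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Group 1, before ($G_1$) | 1 | $N$ | 1 | 4 | 0 |
| Group 1, after ($F_1$) | 0 | $N+2$ | 2 | 0 | 2 |
| Group 2, before ($G_2$) | 0 | 4 | 1 | $N$ | 1 |
| Group 2, after ($F_2$) | 2 | 0 | 2 | $N+2$ | 0 |
| Union, before | 1 | $N+4$ | 2 | $N+4$ | 1 |
| Union, after | 2 | $N+2$ | 4 | $N+2$ | 2 |

Each group keeps its size $n=N+6$ and its total income. In the union, two people with income 2 move to 1 and 3, and two people with income 4 move to 3 and 5. The union is therefore strictly worse in the Lorenz order.

**Proposition 3.1.** *In both groups of Table 3.1, $c_1^w(F_j,G_j)=4/(N+5)$. For all $m\ge1$ and $w\in\{u,d\}$,*
$$
c_m^w(F_j,G_j)\le\frac{4\,m!}{n-18\,m!}\qquad\text{whenever } n>18\,m!.
$$
*Hence almost Lorenz dominance of every degree and every positive tolerance admits a reversal with two groups of equal size.*

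For $N=3995$, the Lorenz dominance coefficient is $0.001$ in each group and $1$ in their union. By contrast, $\kappa_{1/2}$ is approximately $0.398$ in Group 1 and $0.858$ in Group 2, for every $N$.

**Remark 3.1.** Multiply all incomes in Table 3.1 by an independent lognormal variable with mean one and small variance. The coefficients change little, by continuity. The union remains Lorenz ordered, and strictly so because its two second moments still differ. Reversals thus also occur under the smoothness and moment conditions of Song and Sun (2023).

No fixed number of groups suffices for all criteria. Define
$$
c_{\max}(F,G)=\frac{\sup\phi}{\sup\phi+\sup(-\phi)} .
$$

**Proposition 3.2.** *For $\varepsilon\in(0,1/2)$, the smallest number of groups in a reversal of the criterion $c_{\max}\le\varepsilon$ on $\mathcal D$ is $\lceil1/\varepsilon\rceil$.*

Proposition 2.1 therefore cannot be obtained by examining two groups at a time.

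## 4 Conclusion

For finitely supported positive incomes, the scale-invariant criteria that avoid reversals are exactly the subsets of the generalized entropy orderings and their two limits. Criteria built from differences of Lorenz curves must consequently choose between tolerance of small errors and safe aggregation. The coefficient $\kappa_\alpha$ has both properties.

Beyond finite support, and with several attributes, our characterization covers robust criteria only. We establish consistency of the sample version of $\kappa_\alpha$, but we do not develop its distribution theory.

## References

Aaberge, R. (2001). Axiomatic characterization of the Gini coefficient and Lorenz curve orderings. *Journal of Economic Theory* 101, 115–132.

Aaberge, R. (2009). Ranking intersecting Lorenz curves. *Social Choice and Welfare* 33, 235–259.

Aaberge, R., Havnes, T. and Mogstad, M. (2021). Ranking intersecting distribution functions. *Journal of Applied Econometrics* 36, 639–662.

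Atkinson, A. B. (1970). On the measurement of inequality. *Journal of Economic Theory* 2, 244–263.

Baíllo, A., Cárcamo, J. and Mora-Corral, C. (2024). Tests for almost stochastic dominance. arXiv:2403.15258.

Bourguignon, F. (1979). Decomposable income inequality measures. *Econometrica* 47, 901–920.

Cowell, F. A. (1988). Inequality decomposition: three bad measures. *Bulletin of Economic Research* 40, 309–312.

Davidson, R. and Duclos, J.-Y. (2013). Testing for restricted stochastic dominance. *Econometric Reviews* 32, 84–125.

Einsiedler, M., Mouat, R. and Tuncel, S. (2003). When does a submodule of $(\mathbb R[x_1,\dots,x_k])^n$ contain a positive element? *Monatshefte für Mathematik* 140, 267–283.

Fritz, T. (2023). Abstract Vergleichsstellensätze for preordered semifields and semirings I. *SIAM Journal on Applied Algebra and Geometry* 7, 505–547.

Handelman, D. (1985). Positive polynomials and product type actions of compact groups. *Memoirs of the American Mathematical Society* 320.

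Hardy, G. H., Littlewood, J. E. and Pólya, G. (1952). *Inequalities*, 2nd ed. Cambridge University Press.

Klimesh, M. (2007). Inequalities that collectively completely characterize the catalytic majorization relation. arXiv:0709.3680.

Krein, M. G. and Rutman, M. A. (1948). Linear operators leaving invariant a cone in a Banach space. *Uspekhi Matematicheskikh Nauk* 3, 3–95.

Lasso de la Vega, C., Urrutia, A. and Volij, O. (2013). An axiomatic characterization of the Theil inequality ordering. *Economic Theory* 54, 757–776.

Leshno, M. and Levy, H. (2002). Preferred by "all" and preferred by "most" decision makers: almost stochastic dominance. *Management Science* 48, 1074–1085.

Mu, X., Pomatto, L., Strack, P. and Tamuz, O. (2021). From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica* 89, 475–506.

Müller, A. and Wiesel, J. (2026). Almost stochastic dominance via optimal transport. arXiv:2607.28215.

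Shorrocks, A. F. (1980). The class of additively decomposable inequality measures. *Econometrica* 48, 613–625.

Shorrocks, A. F. (1984). Inequality decomposition by population subgroups. *Econometrica* 52, 1369–1385.

Song, X. and Sun, Z. (2023). Almost dominance: inference and application. arXiv:2312.02288.

Tan, C. H. (2015). Weighted almost stochastic dominance: revealing the preferences of most decision makers in the St. Petersburg paradox. *Decision Analysis* 12, 74–80.

Tsui, K.-Y. (1995). Multidimensional generalizations of the relative and absolute inequality indices: the Atkinson–Kolm–Sen approach. *Journal of Economic Theory* 67, 251–265.

Turgut, S. (2007). Necessary and sufficient conditions for the trumping relation. arXiv:0707.0444.

Zheng, B. (2018). Almost Lorenz dominance. *Social Choice and Welfare* 51, 51–63.

Zheng, B. (2021). Stochastic dominance and decomposable measures of inequality and poverty. *Journal of Public Economic Theory* 23, 228–247.

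## Appendix A: Almost Inverse Stochastic Dominance

A *welfare criterion* is a set of pairs $(F,G)\in\mathcal D^2$ that is preserved by common rescaling. The means may differ, and membership means that $F$ is judged at least as good as $G$. A *welfare reversal* is a finite mixture of such pairs with $\Lambda_{\bar F}\le\Lambda_{\bar G}$ and $\bar F\ne\bar G$. Equivalently, the pooled function $\Psi_{\bar F}-\Psi_{\bar G}$ is nonnegative and not identically zero.

For $\alpha<1$, let $u_\alpha(x)=x^\alpha/\alpha$, with $u_0(x)=\log x$. Say that $\alpha$ *supports* $(F,G)$ if $\int u_\alpha\,dF\ge\int u_\alpha\,dG$. Say that $-\infty$ supports $(F,G)$ if $F\succeq_{-\infty}G$, a definition that does not require equal means.

**Proposition A.1.** *A welfare criterion $R$ admits no welfare reversal if and only if at least one of the following holds.*

*(i) Some $\alpha\in[-\infty,1)$ supports every pair in $R$.*

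*(ii) Every pair in $R$ has $\mu_F\ge\mu_G$, and there is $\alpha\in[-\infty,\infty]$ such that $F\succeq_\alpha G$ for every pair in $R$ with equal means.*

The exact upward criteria of Aaberge, Havnes and Mogstad (2021) satisfy (i) with $\alpha=-\infty$. Their exact downward criteria satisfy (ii) with $\alpha=+\infty$. Almost first-degree stochastic dominance with tolerance below $1/2$ satisfies (ii), since it forces $\mu_F>\mu_G$ unless $F=G$.

At equal means, the inverse stochastic dominance coefficient of degree $m\ge3$ in Song and Sun (2023) equals $c_{m-1}^w$. By Proposition 3.1, almost inverse stochastic dominance of each such degree admits a welfare reversal at every positive tolerance.

## Appendix B: Several Attributes

Consider distributions on $[0,\infty)^d$ whose mean vectors are finite and strictly positive. A comparison is a pair with equal mean vectors. A criterion is a set of comparisons preserved by $x\mapsto sx=(s_1x_1,\dots,s_dx_d)$ for all $s\in(0,\infty)^d$. Robustness is defined as before.

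A reversal is a finite mixture with $\bar F\ne\bar G$ and $\int u\,d\bar F\le\int u\,d\bar G$ for every continuous concave $u$ of at most linear growth. For $d=1$ this is Definition 2.2. Write $x^\alpha=\prod_ix_i^{\alpha_i}$, with $0^0=1$.

**Proposition B.1.** *A robust criterion $R$ admits no reversal if and only if there is $\alpha\in[0,1)^d$ with $0<\sum_i\alpha_i\le1$ such that*
$$
\int x^\alpha\,dF>\int x^\alpha\,dG\qquad\text{for all }(F,G)\in R .
$$

These Cobb–Douglas benchmarks are of the type underlying the multidimensional indices of Tsui (1995).

## Appendix C: Proofs

### C.1 Proofs for Section 2

Let $g$ be continuous with compact support in $(0,\infty)$. We call $g$

- *positive at* $\alpha\in\mathbb R$ if $\int g(x)x^{\alpha-2}dx>0$;
- *positive at* $-\infty$ if, for some $v$, $g\ge0$ on $(0,v]$ and $g(v)>0$;
- *positive at* $+\infty$ if, for some $v$, $g\ge0$ on $[v,\infty)$ and $g(v)>0$.

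We use Pólya's theorem (Hardy, Littlewood and Pólya, 1952, Theorem 56). If a real homogeneous polynomial $P(y,z)$ is positive on $\{y,z\ge0,\ y+z=1\}$, then all coefficients of $(y+z)^\ell P(y,z)$ are strictly positive for large $\ell$.

**Lemma C.1.** *Let $\mathcal G$ be a set of continuous functions with compact support in $(0,\infty)$. Suppose that for each $\alpha\in[-\infty,\infty]$ some member of $\mathcal G$ is positive at $\alpha$. Then there are finitely many $g_i\in\mathcal G$, not necessarily distinct, and positive rationals $b_i,s_i$ such that $\sum_ib_ig_i(x/s_i)$ is nonnegative and not identically zero.*

**Proof.** *Step 1: discretization.* For $r>1$ and $i\in\mathbb Z$, let $g_{r,i}$ be the infimum of $g$ on $[r^i,r^{i+1})$. Let $g^r$ be the step function with these values. Then $g^r\le g$. As $r\downarrow1$, $g^r\to g$ uniformly, with supports in a fixed compact subset of $(0,\infty)$.

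The Laurent polynomial $p(t)=\sum_ig_{r,i}t^i$ satisfies
$$
\int_0^\infty g^r(x)x^{\alpha-2}dx=p(r^{\alpha-1})\int_1^rx^{\alpha-2}dx. \tag{C.1}
$$
Replacing $g^r(x)$ by $g^r(x/r^k)$ multiplies $p(t)$ by $t^k$.

*Step 2: one grid for all $\alpha$.* Let $g\in\mathcal G$ be positive at $-\infty$. There are $u<v$ and $\delta>0$ such that $g\ge0$ on $(0,v]$ and $g\ge\delta$ on $[u,v]$. Fix $u<a<a'<v$. For constants $M$ and $b>a'$, and for all $r$ sufficiently close to one,
$$
g^r\ge\delta\,1_{[a,a']}-M\,1_{(a',b]} .
$$
Hence the first nonzero value of $g^r$ is positive. The integral of the right side against $(x/a')^{\alpha-2}$ tends to $+\infty$ as $\alpha\to-\infty$. So there is $A>0$, independent of $r$, such that (C.1) is positive for all $\alpha\le-A$.

Apply the symmetric argument to a member that is positive at $+\infty$. After enlarging $A$, its integral (C.1) is positive for all $\alpha\ge A$, and the last nonzero value of its step function is positive.

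By compactness, there are finitely many further members of $\mathcal G$ such that the largest of their integrals against $x^{\alpha-2}$ is bounded away from zero on $[-A,A]$. By Step 1, this remains true after discretization when $r$ is close to one.

Fix such a rational $r$, and discard any member whose step function is zero. We obtain $g_1,\dots,g_J\in\mathcal G$ with nonzero Laurent polynomials $p_1,\dots,p_J$ such that:

- for every $t>0$, some $p_j(t)$ is positive;
- some $p_j$ has a positive lowest coefficient;
- some $p_j$ has a positive highest coefficient.

*Step 3: combining the polynomials.* Write $p_j(t)=t^{e_j}\tilde p_j(t)$, where $\tilde p_j$ is a polynomial of degree $d_j$ with $\tilde p_j(0)\ne0$. Set
$$
P_j(y,z)=y^{d_j}\tilde p_j(z/y),\qquad \pi_j(z)=P_j(1-z,z).
$$
The values $\pi_j(0)$ and $\pi_j(1)$ are the lowest and highest coefficients of $p_j$. Step 2 therefore gives $\max_j\pi_j>0$ on all of $[0,1]$.

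For $n>\max_jd_j$, put $n_j=n-d_j$ and
$$
B_j(y,z)=\sum_{i=0}^{n_j}\pi_j(i/n_j)_+\binom{n_j}{i}z^iy^{n_j-i}.
$$
These forms have nonnegative coefficients. By Bernstein's approximation theorem,
$$
\sum_jB_j(1-z,z)\,P_j(1-z,z)\longrightarrow\sum_j\{\pi_j(z)_+\}^2>0
$$
uniformly on $[0,1]$ as $n\to\infty$. For large $n$, the form $\sum_jB_jP_j$ of degree $n$ is thus positive on the unit segment.

By Pólya's theorem, $\sum_j(y+z)^\ell B_jP_j$ has strictly positive coefficients for some $\ell$. This persists if the coefficients of the forms $(y+z)^\ell B_j$ are replaced by sufficiently close nonnegative rationals $b_{ji}$. Setting $(y,z)=(1,t)$, we find that
$$
\sum_{j,i}b_{ji}\,t^{i-e_j}p_j(t)
$$
is a nonzero polynomial with nonnegative coefficients.

*Step 4: returning to functions.* Those coefficients are the values of the step function on the right side of
$$
\sum_{j,i}b_{ji}\,g_j(x/r^{i-e_j})\ \ge\ \sum_{j,i}b_{ji}\,g_j^r(x/r^{i-e_j}).
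$$
The left side is therefore nonnegative and not identically zero. Omit the terms with $b_{ji}=0$. ∎

**Proof of Proposition 2.1.** For a comparison in $\mathcal D$, the function $f$ is continuous and piecewise linear, with compact support in $(0,\infty)$. Its slope jumps at $x$ by $F(\{x\})-G(\{x\})$. Together with (2.2), this shows that for every $\alpha\in[-\infty,\infty]$,
$$
f\text{ is positive at }\alpha\quad\Longleftrightarrow\quad F\succeq_\alpha G\text{ fails.}
$$

Suppose that (i) holds, and let $\bar f=\sum_j\lambda_jf_j$ be a pooled gap. If $\alpha$ is finite, then $\int\bar f(x)x^{\alpha-2}dx\le0$, which excludes a reversal. If $\alpha=-\infty$, each nonzero $f_j$ is negative immediately to the right of the left endpoint of its support. Unless all $f_j$ vanish, $\bar f$ is negative immediately to the right of the smallest of these endpoints. This again excludes a reversal. The case $\alpha=+\infty$ is symmetric.

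Suppose that (i) fails. Then Lemma C.1 applies to the set of gaps $f$ of members of $R$. Rescale the comparison with gap $g_i$ by $s_i$, and give it a population share proportional to $b_i/s_i$. The shares are rational, and the pooled gap is a positive multiple of $\sum_ib_ig_i(x/s_i)$. This is a reversal. ∎

**Proof of Proposition 2.2.** Let $R$ consist of the comparisons between finite populations with $I(F)<I(G)$. If $R$ admits a reversal, choose rational shares and replicate the groups. This gives the second alternative. Otherwise, for some $\alpha\in[-\infty,\infty]$,
$$
I(F)<I(G)\ \Longrightarrow\ F\succeq_\alpha G. \tag{C.2}
$$

Both $(2,5,5)$ and $(3,3,6)$ arise from $(2,4,6)$ by a progressive transfer. By continuity, for small $\eta>0$, both $(2-\eta,5,5+\eta)$ and $(3-\eta,3,6+\eta)$ have a lower index than $(2,4,6)$. The first comparison violates $\succeq_{-\infty}$, and the second violates $\succeq_{+\infty}$. Hence $\alpha$ is finite.

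For nondegenerate $G$ and $t\in(0,1)$, let $G_t$ replace each income $x$ by $(1-t)x+t\mu_G$. This can be done by finitely many progressive transfers, so it strictly reduces both $I$ and $I_\alpha$. Degenerate distributions minimize both indices.

If $I(F)<I(G)$, then $I(F)<I(G_t)$ for small $t$. By (C.2), $I_\alpha(F)\le I_\alpha(G_t)<I_\alpha(G)$. Conversely, if $I_\alpha(F)<I_\alpha(G)$, then $I_\alpha(F)<I_\alpha(G_t)$ for small $t$. By (C.2), $I(F)\le I(G_t)<I(G)$. The two indices therefore define the same ordering. ∎

**Proof of Proposition 2.3.** Sufficiency follows from Proposition 2.1. For necessity, suppose that $R$ is contained in $\succeq_\alpha$ for a finite $\alpha$. We show that $R$ is contained in Lorenz dominance, and hence in both lexicographic orderings.

Take $(F,G)\in R$ with mean one, and suppose that $\phi(p_0)>0$. Let $H$ have mean one, with mass $p_0$ at $a>0$ and mass $1-p_0$ at $b>a$. Let $F_t$ and $G_t$ have quantile functions $tQ_F+(1-t)Q_H$ and $tQ_G+(1-t)Q_H$. Then $(F_t,G_t)\in R$. However,
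$$
\lim_{t\downarrow0}\frac{I_\alpha(F_t)-I_\alpha(G_t)}{t}
=\int_0^1h_\alpha'(Q_H)(Q_F-Q_G)\,dp
=\phi(p_0)\{h_\alpha'(b)-h_\alpha'(a)\}>0 .
$$
This is a contradiction.

For the last assertion, suppose that $F\succeq_{-\infty}G$ fails. Then $\phi$ is positive immediately after the two Lorenz curves first separate. So is every $\phi_m^u$, and hence $c_m^u>0$. The symmetric argument shows that $c_m^d>0$ when $F\succeq_{+\infty}G$ fails. ∎

**Proof of Proposition 2.4.** Part (i) is the case $d=1$ of Proposition B.1, proved below.

For (ii), robustness and density give a comparison $(F,G)\in R$ in $\mathcal D$. Let $H\in\mathcal D$ be a two-point distribution with the same mean, with one point below and one above all incomes in $F$ and $G$. For small $t>0$, the comparison $((1-t)F+tH,G)$ belongs to $R$. It violates both $\succeq_{-\infty}$ and $\succeq_{+\infty}$. Apply Proposition 2.3. ∎

**Proof of Proposition 2.5.** We have $f(z)=\int\min\{x,z\}\,d(G-F)(x)$ and
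$$
\int_0^\infty\min\{x,z\}\,z^{\alpha-2}dz=\frac{x^\alpha}{\alpha(1-\alpha)}. \tag{C.3}
$$
By Fubini's theorem, (2.2) holds on $\mathcal P$ for $\alpha\in(0,1)$. Together with (2.1), this proves (i).

The inequality $\kappa_\alpha\le\varepsilon$ is equivalent to
$$
\int_0^\infty\{(1-\varepsilon)f_+-\varepsilon f_-\}z^{\alpha-2}dz
=\sup_{\varepsilon\le\omega\le1-\varepsilon}\int_0^\infty f\,\omega\,z^{\alpha-2}dz\le0 .
$$
The last integral equals $\int h\,d(F-G)$, which proves (ii). The inequalities in (ii) are preserved by chaining and by mixing. With (i) and (2.2), this proves (iii).

Finally, $|\Psi_F(z)-\Psi_{F'}(z)|\le\min\{z,W_1(F,F')\}$. By (C.3),
$$
\int_0^\infty|\Psi_F-\Psi_{F'}|\,z^{\alpha-2}dz\le\frac{W_1(F,F')^\alpha}{\alpha(1-\alpha)} .
$$
This gives continuity wherever the denominator of $\kappa_\alpha$ is positive. Empirical distributions and their means converge almost surely, the former in $W_1$. Part (iv) follows. ∎

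### C.2 Proofs for Section 3

**Proof of Proposition 3.1.** In Group 1, sort the incomes before and after the change. The cumulative sums of the differences, after minus before, are
$$
0,\ \underbrace{1,\dots,1}_{N+1},\ 0,\ -1,\ -2,\ -1,\ 0 .
$$
In Group 2 the same numbers occur in reverse order. For either group, let $D$ interpolate them linearly at $0,1/n,\dots,1$. Then $D$ is a positive multiple of $-\phi$, and
$$
\int D_+=\frac{N+1}{n},\qquad\int D_-=\frac4n,\qquad\int|D-1|\le\frac{18}{n}.
$$
This gives the value of $c_1^w$.

Let $T$ denote $(m-1)$-fold integration in the direction $w$. It is a positive operator and a contraction on $L^1[0,1]$, and $\int T1=1/m!$. Therefore $\int(TD)_-\le4/n$ and $\int|TD|\ge1/m!-18/n$. The bound follows, and it tends to zero as $N\to\infty$. ∎

**Proof of Proposition 3.2.** By (2.1), $c_{\max}\le\varepsilon$ is equivalent to
$$
\sup f\le\frac{\varepsilon}{1-\varepsilon}\sup(-f).
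$$
Consider $k<1/\varepsilon$ groups, labeled so that $M=\lambda_1\sup(-f_1)$ is the largest of the numbers $\lambda_j\sup(-f_j)$. If $M=0$, all gaps vanish. Otherwise, at a minimizer of $f_1$, the pooled gap is at most
$$
-M+(k-1)\frac{\varepsilon}{1-\varepsilon}M<0 .
$$
In neither case is there a reversal.

Now let $k=\lceil1/\varepsilon\rceil$. For $j=1,\dots,k$, let $g_j$ be linear between consecutive integers. Give it the value $-(k-1)$ at $j+1$, the value $1$ at the other points of $\{2,\dots,k+2\}$, and the value $0$ at all remaining integers.

The second derivative of $g_j$ is a finitely supported signed measure with zero mass and zero first moment. Its normalized positive and negative parts form a comparison whose gap is a positive multiple of $g_j$. This comparison has $c_{\max}=1/k\le\varepsilon$. The sum $\sum_jg_j$ equals $k$ at $k+2$ and vanishes at the other integers. Suitable population shares therefore give a reversal. ∎

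### C.3 Proofs for Appendices A and B

**Proof of Proposition A.1.** The gap $f=\Psi_F-\Psi_G$ vanishes near zero and equals $\mu_G-\mu_F$ for large $x$. For $\alpha<1$,
$$
\int u_\alpha\,d(G-F)=(1-\alpha)\int_0^\infty f(x)x^{\alpha-2}dx .
$$
Condition (i) therefore excludes reversals, as in the proof of Proposition 2.1.

Suppose that every pair in $R$ has $\mu_F\ge\mu_G$. A reversal requires $\mu_{\bar F}\le\mu_{\bar G}$, so it can use only pairs with equal means. In this case Proposition 2.1 shows that absence of reversals is equivalent to (ii).

It remains to produce a reversal when (i) fails and some pair has $\mu_F<\mu_G$. Let $f_0$ be the gap of this pair. It equals a positive constant for large $x$. Let $\mathcal C$ be the set of finite positive combinations of gaps of members of $R$. It is closed under dilation. Let $\mathcal G$ be the set of continuous functions with compact support in $(0,\infty)$ that lie below some member of $\mathcal C$. By Lemma C.1, it suffices to find, for each $\alpha\in[-\infty,\infty]$, a member of $\mathcal G$ that is positive at $\alpha$.

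Let $\chi_K$ equal one on $(0,K]$ and zero on $[K+1,\infty)$, and let it be linear in between. If $g\in\mathcal C$ is eventually a positive constant, then $g\chi_K\in\mathcal G$ for large $K$.

For $\alpha\in[1,\infty]$, the function $f_0\chi_K$ is positive at $\alpha$ when $K$ is large. For $\alpha\in[-\infty,1)$, take the gap $f$ of a pair not supported by $\alpha$. Choose $b>0$ so large that
$$
g_s(x)=f(x)+bf_0(x/s)
$$
is eventually a positive constant for every $s>0$. If $\alpha$ is finite, the second term contributes
$$
b\,s^{\alpha-1}\int_0^\infty f_0(x)x^{\alpha-2}dx
$$
to the integral of $g_s$ against $x^{\alpha-2}$. This tends to zero as $s\to\infty$. If $\alpha=-\infty$, the second term vanishes on any given bounded interval for large $s$. In both cases $g_s\chi_K$ is positive at $\alpha$ when $s$, and then $K$, are large. ∎

**Proof of Proposition B.1.** Sufficiency holds because $x^\alpha$ is concave and strict inequalities are preserved by mixing. For necessity, assume that $R$ is nonempty and admits no reversal.

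*Step 1: separation.* Comparisons with finite support in the open orthant are dense. Indeed, a random vector $X$ with mean $\mu$ can be approximated by $(1-t)E[X\mid\mathcal F]+t\mu$, with $\mathcal F$ a finite $\sigma$-field and $t>0$ small.

Let $V$ be the space of finitely supported signed measures on $(0,\infty)^d$ with zero mass and zero first moments. Give it the norm $\|\nu\|=\int(1+|x|)\,d|\nu|$. Let $\mathcal C\subset V$ consist of the finite positive combinations of differences $F-G$, where $(F,G)\in R$ has finite support in the open orthant.

The convex cone $\mathcal C$ is nonempty and open. To see the latter, write $\nu\in V$ as $\nu^+-\nu^-$, where both parts have mass $a$. The comparison
$$
\Big(\frac{F+\nu^+}{1+a},\ \frac{G+\nu^-}{1+a}\Big)
$$
tends to $(F,G)$ in $W_1$ as $\|\nu\|\to0$. Thus $F-G+\nu\in\mathcal C$ for small $\|\nu\|$.

Let $\mathcal K\subset V$ be the convex cone generated by the spreads $t\delta_x+(1-t)\delta_y-\delta_{tx+(1-t)y}$. If $\mathcal C$ met $\mathcal K$, then by openness it would contain a nonzero element of $\mathcal K$. That would be a reversal. By the Hahn–Banach theorem, the cone
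$$
\mathcal U=\{\ell\in V^*:\ \ell\ge0\text{ on }\mathcal C,\ \ell\le0\text{ on }\mathcal K\}
$$
contains a nonzero element.

Fix $\nu_0\in\mathcal C$ and a ball of radius $\rho>0$ around it that lies in $\mathcal C$. Every $\ell\in\mathcal U$ satisfies $\|\ell\|\le\ell(\nu_0)/\rho$. Hence $\mathcal U_1=\{\ell\in\mathcal U:\ell(\nu_0)=1\}$ is a nonempty, convex, weak-star compact base of $\mathcal U$.

*Step 2: a common eigenvector.* Rescaling by $s$ is a bounded invertible map on $V$ that preserves $\mathcal C$ and $\mathcal K$. Its adjoint $T_s$ preserves $\mathcal U\setminus\{0\}$, and these adjoints commute. By Zorn's lemma and compactness of $\mathcal U_1$, there is a minimal nonzero weak-star closed convex subcone $\mathcal M\subset\mathcal U$ that is invariant under all $T_s$.

Fix $s$. The Schauder–Tychonoff theorem, applied to $\ell\mapsto T_s\ell/(T_s\ell)(\nu_0)$ on $\mathcal M\cap\mathcal U_1$, gives an eigenvector of $T_s$ with an eigenvalue $\chi(s)>0$. The corresponding eigenspace meets $\mathcal M$ in a nonzero closed convex invariant subcone. By minimality, this subcone is all of $\mathcal M$. Any $\ell\in\mathcal M\cap\mathcal U_1$ therefore satisfies $T_s\ell=\chi(s)\ell$ for every $s$.

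*Step 3: identification.* Fix affinely independent points $z_0,\dots,z_d$ in the open orthant, with barycentric coordinates $\beta_i(x)$. Define
$$
u(x)=\ell\Big(\delta_x-\sum_i\beta_i(x)\delta_{z_i}\Big).
$$
Then $\ell(\nu)=\int u\,d\nu$ on $V$, and $|u(x)|\le C(1+|x|)$ for some $C$. The function $u$ is concave, hence continuous on the open orthant, and it is not affine.

The function $\chi(s)=\int u(sx)\,d\nu_0(x)$ is positive, continuous and multiplicative. So $\chi(s)=s^\alpha$ for some $\alpha\in\mathbb R^d$. A function that annihilates $V$ is affine, and consequently
$$
u(sx)-s^\alpha u(x)\quad\text{is affine in }x\text{ for every }s. \tag{C.4}
$$

We first exclude the possibility that $\alpha$ is zero or a coordinate unit vector. In that case every $\alpha_i$ is $0$ or $1$. Restrict $u$ to a half-line in coordinate direction $i$, and let $\sigma$ be minus its second derivative, a nonnegative measure. By (C.4), the measure $t^{1-\alpha_i}\sigma(dt)$ is invariant under dilations. Hence $\sigma(dt)=c\,t^{\alpha_i-2}dt$.

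Up to an affine function, the restriction is $c\log t$ or $-ct\log t$. The growth bound forces $c=0$. Thus $u$ is affine in each coordinate separately, and so it is a polynomial whose Hessian has zero diagonal. By concavity the Hessian vanishes, a contradiction.

We can therefore choose $s$ with $s^\alpha\notin\{1,s_1,\dots,s_d\}$. The operator $Sv(x)=v(sx)-s^\alpha v(x)$ is invertible on affine functions. After subtracting an affine function from $u$, we may assume that $Su=0$. For any $s'$, the affine function $u(s'x)-(s')^\alpha u(x)$ is also annihilated by $S$, so it is zero. Hence $u(x)=u(1,\dots,1)\,x^\alpha$.

The growth bound gives $\alpha_i\ge0$ and $\sum_i\alpha_i\le1$. As $\alpha$ is neither zero nor a unit vector, it lies in the stated set. Concavity gives $u(1,\dots,1)>0$.

*Step 4: general distributions.* We have shown that $\int x^\alpha\,d(F-G)\ge0$ for the members of $R$ with finite support in the open orthant. These are dense in $R$, because $R$ is open. The function $x^\alpha$ is continuous with at most linear growth, so its integral is $W_1$-continuous. The inequality therefore holds throughout $R$.

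Finally, $x^\alpha$ is not affine, so there is a comparison $(F',G')$ with $\int x^\alpha\,d(F'-G')<0$. Mixing any $(F,G)\in R$ with a small share of $(F',G')$ leaves it in $R$. It follows that $\int x^\alpha\,d(F-G)>0$. ∎
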